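# A Riccati Formula for the Long-Time Error of Small-Noise Nonlinear Filters on the Torus, and its Application to Vanishing System Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-time mean square error of the optimal nonlinear filter when the system noise $\epsilon$ is at most the observation noise $\sigma$. The signal is a stationary elliptic diffusion on a torus with $C^\infty$ coefficients, the noise-free system is observable, and the error is that of the observed function of the state. The dynamics is otherwise arbitrary. We prove that, as $\sigma\to0$, this error differs by $o(\sigma^2)$ from the error predicted by the Kalman–Bucy Riccati equation along the true path, uniformly in $0<\epsilon\le\sigma$. The proof uses mutual information and Yomdin's theory of smooth maps in place of a Taylor expansion. We then fix $\sigma$ and let $\epsilon\to0$. The optimal error vanishes if and only if the Riccati error does. Along a sequence on which the invariant laws converge, the limits $\epsilon\to0$ and $t\to\infty$ of the error commute for all $\sigma\le1$ if and only if the Riccati error, divided by $2\sigma^2$, tends to the Kolmogorov–Sinai entropy of the limit law. We verify this condition for every divergence-free drift and for sectional-hyperbolic attractors with dense basin.

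**Key words:** Nonlinear filtering, small system noise, Riccati equation, mutual information, Yomdin theory.

## 1 Introduction

A filter used for tracking or data assimilation runs for a very long time, and the model noise is often smaller than the measurement noise. A basic question is then how accurate the best possible filter is. We consider the model

$$
dX_t=A(X_t)\,dt+\epsilon B(X_t)\,dV_t,\qquad dY_t=h(X_t)\,dt+\sigma\,dW_t, \tag{1.1}
$$

with independent Wiener processes $V$ and $W$, and its long-time error

$$
\mathcal E(\epsilon,\sigma)=\lim_{t\to\infty}E\big|h(X_t)-E[h(X_t)|\mathcal Y_t]\big|^2 ,
$$

where $\mathcal Y_t$ is generated by $\{Y_s\}_{s\le t}$. For linear systems, $\mathcal E$ is given by a Riccati equation (Kalman and Bucy 1961). For nonlinear systems the filter is in general infinite-dimensional (Hazewinkel et al. 1983). The closest earlier results fall into three groups.

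**(i) Expansions on a fixed time interval.** Kurisaki (2025) proposed to expand the filter in $\epsilon$ around the Kalman–Bucy filter of the linearized model. Kurisaki (2026a,b,c) proved remainder bounds in probability on bounded intervals and derived finite systems for the coefficients. In the Lorenz–63 experiments of Kurisaki and Takeda (2026), the expansion breaks down at long times unless it is recentered, and the justification of recentering is left open.

**(ii) Small observation noise.** Picard (1986, 1991) proved the efficiency of linearized filters when the system noise is at least comparable to the observation noise. Bobrovsky and Zakai (1976) bounded the error from below by that of an auxiliary linear model. Van Handel (2009b) studied when the error vanishes as $\sigma\to0$ for a fixed signal.

**(iii) Chaotic signals.** Sanz-Alonso and Stuart (2015) obtained upper bounds of order $\sigma^2$ for dissipative systems. Bröcker and Del Magno (2017) proved filter stability for expanding maps. Bocquet et al. (2017) described the Kalman covariance of noise-free linear systems through their unstable and neutral directions.

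These results do not identify $\mathcal E$ for general dynamics when $0<\epsilon\ll\sigma$. A perturbation of size $\epsilon$ needs a time at least of order $\log(\sigma/\epsilon)$ to become visible. Over a large multiple of this time, nearby trajectories can separate completely, so there is no single orbit around which to expand.

In this paper we show that the linear theory nevertheless gives the correct error. Let $\mathcal E^{\rm lin}(\epsilon,\sigma)$ be the long-time mean error of the Kalman–Bucy filter for the model linearized along the true path of $X$. For a stationary signal on the torus, with smooth coefficients, elliptic noise and an observability condition, we prove

$$
\lim_{\sigma\to0}\ \sup_{0<\epsilon\le\sigma}\ \frac{|\mathcal E(\epsilon,\sigma)-\mathcal E^{\rm lin}(\epsilon,\sigma)|}{\sigma^2}=0 .
$$

No stability, hyperbolicity or ergodicity of the noise-free flow is assumed, and $\epsilon$ may be arbitrarily small compared with $\sigma$. The theorem concerns the value of the optimal error. It does not assert that the posterior is nearly Gaussian.

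The uniformity in $\epsilon$ also gives access to the regime of Kurisaki (2025), in which $\sigma$ is fixed. Under the same assumptions, we obtain necessary and sufficient conditions for the error to vanish with $\epsilon$, and for it to converge to the error of the noise-free model at every $\sigma\le1$. In the latter case, a noise-free filter on a sliding window approximates the optimal filter uniformly in time.

Several ingredients come from elsewhere. We convert errors into information by the formula of Duncan (1970); see Mitter and Newton (2005) for the linear case. Our upper bound refines the covering argument of Ruelle (1978) by the quantitative Sard theorem of Yomdin (1983). Our lower bound uses the reparametrizations of Yomdin (1987) and Gromov (1987), as Kozlovski (1998) and Burguet (2020) did for deterministic entropy. Cowieson and Young (2005) applied that theory to zero-noise limits, and Ledrappier and Young (1991) used logarithmic time scales to study the stability of Lyapunov exponents.

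Section 2 reduces the long-time error to a mutual information on a finite interval. Section 3 states the main theorem, explains the idea and gives the proof. Section 4 treats fixed observation noise, and Section 5 discusses the scope of the results.

## 2 Filtering error and information

The signal takes values in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $Y$ takes values in $\mathbb R^{d_2}$ with $Y_0=0$. Whenever we subtract or rescale positions, we use the continuous lift of $X$ to $\mathbb R^d$ with $X_0\in[0,1)^d$. Let $\varphi_t$ be the flow of $A$. We assume the following throughout.

**[A1]** $A$, $B$ and $h$ are of class $C^\infty$ on $\mathbb T^d$, and $BB^\top$ is positive definite.

**[A2]** For some $\tau\ge1$, the map $x\mapsto\{h(\varphi_tx)\}_{0\le t\le\tau}$ from $\mathbb T^d$ to $L^2([0,\tau];\mathbb R^{d_2})$ is injective and has injective derivative.

Condition [A2] holds if $h$ is an embedding, but it also allows $d_2<d$.

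We take $X_0$ independent of $(V,W)$, with the unique invariant law $\mu_\epsilon$. Let $\mathcal F_t$ be generated by $X_0$ and by $(V,W)$ up to time $t$. Unless stated otherwise, $0<\epsilon\le\sigma\le1$, and we write

$$
\rho=\epsilon/\sigma,\qquad \ell=\log(\sigma/\epsilon).
$$

The constants $C,c_0>0$ depend only on $A,B,h,\tau$ and may change from line to line. Further dependence is shown by subscripts.

By stationarity, $e(t)=E|h(X_t)-E[h(X_t)|\mathcal Y_t]|^2$ is nonincreasing, so $\mathcal E=\lim_{t\to\infty} e(t)$ exists.

Put $a(t)=DA(X_t)$, $b(t)=B(X_t)$ and $c(t)=Dh(X_t)$. With new independent Wiener processes $\tilde V$ and $\tilde W$, the linearized model is

$$
d\eta_t=a(t)\eta_t\,dt+\epsilon b(t)\,d\tilde V_t,\qquad d\upsilon_t=c(t)\eta_t\,dt+\sigma\,d\tilde W_t,\qquad \eta_0=0,\ \upsilon_0=0. \tag{2.1}
$$

Given the path $X$, this model is linear and Gaussian. Its filtering covariance solves

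$$
\frac{d\gamma}{dt}=a\gamma+\gamma a^\top+\epsilon^2bb^\top-\sigma^{-2}\gamma c^\top c\gamma,\qquad\gamma(0)=0. \tag{2.2}
$$

Restarting (2.2) from zero at a later time decreases the solution. Hence $e^{\rm lin}(t)=E\,\mathrm{tr}\{c(t)\gamma(t)c(t)^\top\}$ is nondecreasing. We define

$$
\mathcal E^{\rm lin}=\lim_{t\to\infty}e^{\rm lin}(t),\qquad \mathcal I=\frac{\mathcal E}{2\sigma^2},\qquad \mathcal I^{\rm lin}=\frac{\mathcal E^{\rm lin}}{2\sigma^2}.
$$

Let $\Phi_{s,t}$ be the stochastic flow of the signal, and let $\Psi(t,s)$ be the fundamental matrix of $a$. We use Euclidean operator norms and set $\|f\|_r=\max_{1\le j\le r}\sup\|D^jf\|$.

**Lemma 2.1.** *There is $L\ge1+\sup\|DA\|$ such that the following hold for $0<\epsilon\le1$, $s\ge0$ and $t\ge1$.*

1. *$\|D^j\varphi_t\|\le C_je^{jLt}$, $\ E\|\Phi_{s,s+t}\|_1\le e^{Lt}$ and $E\|\Phi_{s,s+t}\|_r\le C_{r,t}$.*
2. *Given $\mathcal F_s$, each of the following has $L^2$-norm at most $\epsilon e^{Lt}$:*
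$$\sup_{u\le t}|X_{s+u}-\varphi_uX_s|,\qquad D\Phi_{s,s+t}(X_s)-D\varphi_t(X_s),\qquad \Psi(s+t,s)-D\varphi_t(X_s).$$
3. *Given $\mathcal F_s$, the variable $(X_{s+1}-\varphi_1X_s)/\epsilon$ has a density bounded by $Ce^{-|u|^2/C}$.*

*Proof.* Parts (1) and (2) are the usual moment bounds for flows (Kunita 1990, Chapter 4). They follow from Itô's formula and Gronwall's lemma. In (1), Sobolev's inequality on the torus gives the supremum in space, and independence of the increments of the flow gives the factor $e^{Lt}$.

For (3), the process $(X_{s+u}-\varphi_uX_s)/\epsilon$ solves a uniformly elliptic equation. Its coefficients are Lipschitz uniformly in $\epsilon$ and $X_s$, its diffusion coefficient is bounded, and its drift vanishes at the origin. The Gaussian upper bound of Delarue and Menozzi (2010, Theorem 1.1) therefore applies. ∎

Call a time $s$ *good* if

$$
\mathcal O_s:=\int_s^{s+\tau}\Psi(u,s)^\top c(u)^\top c(u)\Psi(u,s)\,du\ \ge\ c_0I .
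$$

By [A2] and compactness, we can fix $c_0$ so that this holds whenever $X$ stays within a certain fixed distance of the orbit of $X_s$ during $[s,s+\tau]$. Thus

$$
P(s\text{ is not good}\,|\,\mathcal F_s)\le C\epsilon^2. \tag{2.3}
$$

**Lemma 2.2.** *Let $t\ge\tau$.*

1. *There is a $\mathcal Y_t$-measurable $\hat X_t\in\mathbb T^d$ with $E\,\mathrm{dist}(\hat X_t,X_t)^2\le C\sigma^2$. This also holds for $\epsilon=0$ and any initial law.*
2. *If $\epsilon$ is small, then $E\,\mathrm{tr}\,\gamma(t)\le C\sigma^2$. In particular, $\mathcal I^{\rm lin}\le C$.*

*Proof.* (1) For a partition $\{t_i\}$ of $[0,\tau]$, put $\bar h(x)=\{\int_{t_{i-1}}^{t_i}h(\varphi_ux)du\}_i$. Piecewise averages approximate the map in [A2] in $C^1$. So for a fine partition, $|\bar h(x)-\bar h(x')|\ge c_0\,\mathrm{dist}(x,x')$. The corresponding increments of $Y$ on $[t-\tau,t]$ equal $\bar h(X_{t-\tau})$ up to an $L^2$-error $C(\epsilon+\sigma)$. Take the least squares estimate of $X_{t-\tau}$ and apply $\varphi_\tau$.

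(2) Condition on $X$. If $s$ is good, then $\mathcal O_s^{-1}\int_s^{s+\tau}\Psi(u,s)^\top c(u)^\top d\upsilon_u$ estimates $\eta_s$ with mean square error at most $C\sigma^2$. Let $g\ge1$ be the least integer for which $t-g\tau$ is good or negative. Propagating this estimate, or the known value $\eta_0=0$, to time $t$ gives $\mathrm{tr}\,\gamma(t)\le\sigma^2e^{Cg}$. By (2.3), $P(g>k)\le(C\epsilon^2)^k$, and the claim follows. ∎

We write $I(\cdot\,;\cdot|\cdot)$ for conditional mutual information and $H$ for Shannon entropy. Comparison with weights proportional to $(1+|z|)^{-k-1}$ shows that a $\mathbb Z^k$-valued variable $Z$ satisfies

$$
H(Z)\le C_k\{1+\log(1+E|Z|)\}. \tag{2.4}
$$

Let $S$ be a process with $\|S\|^2:=E\int_0^T|S_t|^2dt<\infty$, and let $\mathcal G$ be a $\sigma$-field such that $(S,\mathcal G)$ is independent of $W$. Put $O_t=\int_0^tS_u\,du+W_t$. The formula of Duncan (1970) states that

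$$
\mathsf I(S|\mathcal G):=I(S;O_{[0,T]}|\mathcal G)=\frac12\int_0^TE\big|S_t-E[S_t|\mathcal G,O_{[0,t]}]\big|^2dt. \tag{2.5}
$$

In particular,

$$
\mathsf I(S|\mathcal G)\le\tfrac12\|S-\hat S\|^2\quad\text{for every $\mathcal G$-measurable process }\hat S. \tag{2.6}
$$

By (2.5), $\mathcal I$ and $\mathcal I^{\rm lin}$ are the information rates of the two models. Increasing $\sigma$ amounts to adding independent noise to the observation. Therefore

$$
\mathcal E,\ \mathcal E^{\rm lin}\text{ are nondecreasing in }\sigma,\qquad \mathcal I,\ \mathcal I^{\rm lin}\text{ are nonincreasing in }\sigma. \tag{2.7}
$$

We now define the finite-horizon quantities

$$
I_T=I(X;Y_{[0,T]}|X_0),\qquad I_T^{\rm lin}=I(\eta;\upsilon_{[0,T]}|X)=\frac1{2\sigma^2}\int_0^Te^{\rm lin}(t)\,dt .
$$

**Proposition 2.3.** *If $\epsilon$ is small and $T\ge\tau$, then*

$$
0\le T\mathcal I-I_T\le C(1+\ell),\qquad 0\le T\mathcal I^{\rm lin}-I_T^{\rm lin}\le C(1+\ell).
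$$

*Proof.* Let $t\ge\tau$. Let $Y'$ and $Y''$ be the increments of $Y$ on $[t,t+T]$ and on $[t,t+1]$. By (2.5), the chain rule, the Markov property and stationarity,

$$
\frac1{2\sigma^2}\int_t^{t+T}e(s)\,ds=I(X;Y'|\mathcal Y_t)=I_T+I(X_t;Y'|\mathcal Y_t).
$$

The left side tends to $T\mathcal I$ as $t\to\infty$. The Markov property at time $t+1$ gives

$$
I(X_t;Y'|\mathcal Y_t)\le I(X_t;X_{t+1}|\mathcal Y_t)+I(X;Y''|X_{t+1},\mathcal Y_t).
$$

For $0\le u\le1$, the point $\varphi_u\hat X_t$ predicts $X_{t+u}$ with mean square error at most $C\sigma^2$. So the second term is at most $C$ by (2.6).

The first term is the differential entropy of $X_{t+1}$ on the torus given $\mathcal Y_t$, minus that given $X_t$. The former is at most $d\log\sigma+C$, by the same prediction bound. The latter is at least $d\log\epsilon-C$, by Lemma 2.1(3). This proves the first claim.

The same proof applies to $(\eta,\upsilon)$, with $X$ added to every conditioning. The predictor comes from Lemma 2.2(2), and the covariance of $\eta_{t+1}$ given $(\eta_t,X)$ is at least $c_0\epsilon^2I$. ∎

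On a fixed interval, ordinary linearization suffices.

**Proposition 2.4.** *For fixed $T$, we have $I_T-I_T^{\rm lin}\to0$ as $\epsilon\to0$, uniformly in $\sigma\in[\epsilon,1]$.*

*Proof.* We first note that, for $0<\delta\le1/2$,

$$
\mathsf I(S_1+S_2|\mathcal G)\le\mathsf I(S_1|\mathcal G)+\delta\|S_1\|^2+\frac{\|S_2\|^2}{2\delta}. \tag{2.8}
$$

Indeed, the output is the sum of an observation of $S_1$ with noise variance $1-\delta$ and one of $S_2$ with noise variance $\delta$. The former is equivalent to two observations of $S_1$ with independent noises of variances $1$ and $(1-\delta)/\delta$. Information is subadditive over conditionally independent observations, so (2.6) gives (2.8).

Put $S_t=\{h(X_t)-h(\varphi_tX_0)\}/\sigma$ and $\tilde S_t=c(t)\eta_t/\sigma$. Then $I_T=\mathsf I(S|X_0)$ and $I_T^{\rm lin}=\mathsf I(\tilde S|X)$. Define $\tilde S^0$ like $\tilde S$, but with $a,b,c$ evaluated along $\varphi_tX_0$. Define $S^0$ like $\tilde S^0$, but driven by $V$.

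Taylor's formula and Gronwall's lemma show that all four processes have norm at most $C_T$, and that

$$\|S-S^0\|+\|\tilde S-\tilde S^0\|\le C_T\epsilon^2/\sigma\le C_T\epsilon .$$

Since $\mathsf I(S^0|X_0)=\mathsf I(\tilde S^0|X)$, the result follows from (2.8) with $\delta=\epsilon$. ∎

## 3 The Riccati formula for the long-time error

### 3.1 The main theorem

**Theorem 3.1.** *Under [A1] and [A2], the stationary model (1.1) on $\mathbb T^d$ satisfies*

$$
\lim_{\sigma\to0}\ \sup_{0<\epsilon\le\sigma}\ \frac{|\mathcal E(\epsilon,\sigma)-\mathcal E^{\rm lin}(\epsilon,\sigma)|}{\sigma^2}=0 .
$$

Replacing $B$ by a multiple extends the range to $\epsilon/\sigma$ bounded by any fixed constant.

### 3.2 Heuristic argument

This subsection is not used in the proof.

**(I) A scalar linear model.** For constant $a>0$ and $b=c=1$, we have $\mathcal I^{\rm lin}=(a+\sqrt{a^2+\rho^2})/2$. When $\rho$ is small, the solution of (2.2) needs a time close to $\ell/a$ to reach its limit. So the term $\ell$ in Proposition 2.3 is really present, and we must work on a horizon $T=K\ell$ with $K$ large. Proposition 2.4 says nothing on this horizon.

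**(II) The general model.** The quantity $I_T$ is roughly the logarithm of the number of likely trajectories that can be distinguished at resolution $\sigma$. Consider the graph of the map from the driving noise to the trajectory, measured in units of $\sigma$. Then $I_T^{\rm lin}$ is roughly the mean logarithm of the volume element of this graph. The theorem thus compares the number of unit cubes met by a graph with its volume.

This comparison can fail in two ways. The graph may fold, so that a large volume lies in few cubes. Or a part of small volume may be scattered over many cubes. Yomdin's estimates control both effects, but only in a fixed dimension.

We therefore lump the noise into $K^2$ inputs, spaced $\ell/K$ apart. This distorts the noise level by a factor $e^{C\ell/K}$. The distortion is harmless, because the logarithm of the volume element is convex in the logarithm of the noise level.

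### 3.3 Proof of the theorem

Let $Q=[0,1]^q$, and let $s_1\ge s_2\ge\cdots$ denote singular values. Integer parts of vectors are taken componentwise. We use two published results. In both, $r\ge2$, $R\ge1$, and $\psi:Q\to\mathbb R^p$ is a $C^r$ map with $\|\psi\|_r\le R$.

**(Y1)** (Yomdin 1987; Gromov 1987, Section 3; see Burguet 2008 for the underlying algebraic lemma.) The preimage under $\psi$ of a unit cube is covered by the images of at most $C_{p,q,r}R^{q/r}$ maps $\theta:Q\to Q$ with $\|\theta\|_r\le1$ and $\|\psi\circ\theta\|_r\le1$.

**(Y2)** (Yomdin 1983; Yomdin and Comte 2004, Chapter 9.) Let $p\le q$ and $\beta_1\ge\dots\ge\beta_p\ge1$. The image under $\psi$ of the set $\{s_i(D\psi)\le\beta_i\text{ for all }i\}$ meets at most $C_{p,q,r}R^{q/r}\beta_1\cdots\beta_p$ cubes of the integer grid.

Classifying points by the integers $\lceil\log^+s_i(D\psi)\rceil$, we deduce from (Y2) that, for $\nu\ge1$,

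$$
\psi\big(\{\det(I+D\psi D\psi^\top)^{1/2}\le e^\nu\}\big)\ \text{ meets at most }\ C_{p,q,r}R^{q/r}\nu^pe^\nu\ \text{ cubes.} \tag{3.1}
$$

**Lemma 3.2.** *Let $f_j:\mathbb R^d\to\mathbb R^d$ be $C^r$ maps with $R_j=1+\|f_j\|_r<\infty$, and let $P_j:\mathbb R^q\to\mathbb R^d$ be linear maps with $\|P_j\|\le1$. Let $g_0$ be constant and $g_j=f_j\circ g_{j-1}+P_j$. For a unit cube $Q'\subset\mathbb R^q$ and $z_1,\dots,z_k\in\mathbb Z^d$, the set*

$$\{u\in Q':\lfloor g_j(u)\rfloor=z_j\text{ for }1\le j\le k\}$$

*is covered by the images of at most $\prod_{j\le k}(C_*R_j^{q/r})$ maps $\theta:Q\to Q'$ such that*

$$
\|\theta\|_r\le1,\qquad\|g_k\circ\theta\|_r\le1,\qquad\|g_j\circ\theta\|_1\le1\quad(j\le k).
$$

*Here $C_*\ge1$ depends only on $d,q,r$.*

*Proof.* For $k=0$, take a translation. Let $\theta$ be a map obtained at step $k-1$. By the chain rule, $\psi=(\theta,g_k\circ\theta)$ satisfies $\|\psi\|_r\le C_{d,q,r}R_k$. Apply (Y1) to $\psi$ and the cube $Q'\times(z_k+[0,1]^d)$, and compose $\theta$ with the resulting maps. These maps have derivative of norm at most one, so the bounds for $j<k$ persist. ∎

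In Lemmas 3.3–3.6 we consider a sequence of parameters $(\epsilon,\sigma)$ along which $\ell\to\infty$. Fix an integer $K\ge20L$, take integers $n$ with $n/\ell\to1/K$, and put

$$
N=K^2,\qquad q=Nd,\qquad T=Nn,\qquad\text{so that}\quad T/\ell\to K .
$$

We write $O(\ell)$ for a quantity that is eventually bounded in absolute value by $C\ell$, **with $C$ independent of $K$**. In particular, anything that is $o(\ell)$ for fixed $K$ is $O(\ell)$.

For $d\times d$ matrices $\mathbf M=(M_1,\dots,M_N)$, define $\mathcal D$ on $(\mathbb R^d)^N$ by $(\mathcal Dz)_k=z_k-M_kz_{k-1}$, with $z_0=0$. Since $\det\mathcal D=1$, we can set, for $\alpha>0$,

$$
\Delta_\alpha(\mathbf M)=\tfrac12\log\det\big(I+\alpha^2\mathcal D^{-\top}\mathcal D^{-1}\big)=\tfrac12\log\det\big(\mathcal D^\top\mathcal D+\alpha^2I\big). \tag{3.2}
$$

From now on,

$$
M_k=D\varphi_n(X_{(k-1)n}),\qquad\bar\Delta=E\,\Delta_\rho(\mathbf M),\qquad\bar\rho=\rho e^{3Ln},\qquad\delta=\sigma e^{-2Ln}.
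$$

Note that $\bar\rho=\epsilon e^{Ln}/\delta\to0$, and that

$$
T\sigma^{-2}e^{2Ln}(\delta^2+\epsilon^2)\to0. \tag{3.3}
$$

We shall compare both $I_T^{\rm lin}$ and $I_T$ with $\bar\Delta$. The next lemma shows that $\bar\Delta$ is insensitive to the approximations involved.

**Lemma 3.3.** *Suppose that $|\log(\rho'/\rho)|\le3Ln$, and that random matrices $M'_k$ satisfy $E\|M'_k-M_k\|\le\bar\rho$. Then $E|\Delta_{\rho'}(\mathbf M')-\Delta_\rho(\mathbf M)|=O(\ell)$.*

*Proof.* By the first expression in (3.2), $\Delta_\alpha$ is nonnegative, increasing, and convex in $\log\alpha$. For $\alpha\in\{\rho,\rho'\}$ this gives

$$
0\le\Delta_{\bar\rho}-\Delta_\alpha\le\frac{\log(\bar\rho/\alpha)}{\log(1/\alpha)}\,\Delta_1\le\frac{6Ln}{\ell-3Ln}\,\Delta_1\le\frac CK\,\Delta_1 .
$$

By the second expression, $\Delta_1(\mathbf M')\le q\log(2+\max_k\|M_k'\|)$. Jensen's inequality gives $E\Delta_1(\mathbf M')\le CNn\le CK\ell$, and the same holds for $\mathbf M$. So replacing $\rho$ and $\rho'$ by $\bar\rho$ costs $O(\ell)$.

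Let $\zeta=\max_k\|M'_k-M_k\|$. The Euclidean norms $(|\mathcal Dz|^2+\bar\rho^2|z|^2)^{1/2}$ associated with $\mathbf M$ and $\mathbf M'$ differ by a factor of at most $1+\zeta/\bar\rho$. Hence

$$E|\Delta_{\bar\rho}(\mathbf M')-\Delta_{\bar\rho}(\mathbf M)|\le qE\log(1+\zeta/\bar\rho)\le q\log(1+N)=o(\ell).\qquad∎$$

**Lemma 3.4.** $I_T^{\rm lin}=\bar\Delta+O(\ell)$.

*Proof.* Let $M'_k=\Psi(kn,(k-1)n)$, with associated matrix $\mathcal D'$. Lemma 3.3 applies to $\mathbf M'$ by Lemma 2.1(2). Given $X$, we have $\eta_{kn}=M'_k\eta_{(k-1)n}+w_k$, where the $w_k$ are independent and Gaussian. For large $n$, their covariances are at most $\epsilon^2e^{2Ln}I$.

For the upper bound, introduce extra observations $O_k=\eta_{kn}+\delta G_k$, $1\le k\le N$, with independent standard normal $G_k$. Put $O_0=0$. Then

$$
I_T^{\rm lin}\le I(\eta;O|X)+I(\eta;\upsilon_{[0,T]}|X,O).
$$

The first term is at most $E\Delta_{\bar\rho}(\mathbf M')$, by the formula for Gaussian mutual information. For the second, estimate $\eta_t$ by $\Psi(t,kn)O_k$ on $[kn,(k+1)n]$. By (2.6) and (3.3), this term tends to zero.

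For the lower bound, condition on the increments of $\tilde V$ outside the intervals $[kn-1,kn]$. Keep only the increments of $\upsilon$ on the intervals $[kn,kn+\tau]$, $1\le k\le N$. By the chain rule, both operations decrease $I(\tilde V;\upsilon_{[0,T+\tau]}|X)=I^{\rm lin}_{T+\tau}$.

After known terms are subtracted, $\eta_t=\Psi(t,kn)\eta_{kn}$ on $[kn,kn+\tau]$. By ellipticity, $(\eta_{kn})_{k\le N}$ has covariance $\Sigma\ge c_0\epsilon^2\mathcal D'^{-1}\mathcal D'^{-\top}$. With $\mathcal O=\mathrm{diag}(\mathcal O_{kn})$, we get

$$
I_{T+\tau}^{\rm lin}\ge\tfrac12E\log\det\big(I+\sigma^{-2}\mathcal O^{1/2}\Sigma\,\mathcal O^{1/2}\big)\ge E\big[\Delta_{c_0\rho}(\mathbf M');\ n,2n,\dots,Nn\text{ are good}\big].
$$

By (2.3) and $\Delta_{c_0\rho}(\mathbf M')\le CT$, removing the restriction changes the right side by at most $CNT\epsilon^2\to0$. Also $I^{\rm lin}_{T+\tau}\le I_T^{\rm lin}+C$ by Lemma 2.2(2). Lemma 3.3 completes the proof. ∎

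**Lemma 3.5.** $I_T\le\bar\Delta+O(\ell)$.

*Proof.* Put $Z_k=\lfloor X_{kn}/\delta\rfloor$ and $Z=(Z_1,\dots,Z_N)$. Estimate $X_t$ by $\varphi_{t-kn}(\delta Z_k)$ on $[kn,(k+1)n]$. Then (2.6), Lemma 2.1 and (3.3) give

$$
I_T\le H(Z|X_0)+I(X;Y_{[0,T]}|X_0,Z)=H(Z|X_0)+o(1). \tag{3.4}
$$

Define $u=(u_1,\dots,u_N)\in\mathbb R^q$ by

$$X_{kn}=\varphi_nX_{(k-1)n}+\epsilon e^{Ln}u_k,$$

and let $U=\lfloor u\rfloor$. Since $E|u_k|^2\le1$, (2.4) gives $H(U)\le C_K$.

Given $X_0$, we have $X_{kn}/\delta=g_k(u)$, where

$$
g_0=X_0/\delta,\qquad g_k(u)=f(g_{k-1}(u))+\bar\rho u_k,\qquad f(y)=\varphi_n(\delta y)/\delta .
$$

Take $r=qN^2$. Since $\|D^jf\|\le C_j\delta^{j-1}e^{jLn}$, we have $\|f\|_r\le C_Ke^{Ln}$. Introduce the following functions of $u$:

$$
\Gamma_k=I+\sum_{j\le k}Dg_j^\top Dg_j,\qquad
\kappa_k=\frac12\log\frac{\det\Gamma_k}{\det\Gamma_{k-1}}=\frac12\log\det\big(I+Dg_k\Gamma_{k-1}^{-1}Dg_k^\top\big).
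$$

At the realized value of $u$, the derivative of $(g_1,\dots,g_N)$ is $\bar\rho\,\mathcal D^{-1}$. Hence

$$
\kappa_k\ge0,\qquad\sum_{k=1}^N\kappa_k=\Delta_{\bar\rho}(\mathbf M)\le CT. \tag{3.5}
$$

Fix $k$ and the values of $X_0,U,Z_1,\dots,Z_{k-1}$. By Lemma 3.2, the compatible values of $u$ are covered by at most $C_Ke^{Ln/N}$ maps $\theta$. Each satisfies $D\theta^\top\Gamma_{k-1}D\theta\le NI$, or equivalently $D\theta D\theta^\top\le N\Gamma_{k-1}^{-1}$. Thus $\psi=g_k\circ\theta$ satisfies

$$
\|\psi\|_r\le C_Ke^{Ln},\qquad\det(I+D\psi D\psi^\top)^{1/2}\le N^{d/2}e^{\kappa_k\circ\theta}.
$$

Now fix also the value of $\nu_k=\lceil\kappa_k\rceil+1$. By (3.1), the number of possible values of $Z_k$ is then at most $C_Ke^{2Ln/N}\nu_k^de^{\nu_k}$. Since $1\le\nu_k\le CT$, we have $H(\nu_k)\le\log(CT)$, and so

$$
H(Z_k|X_0,U,Z_1,\dots,Z_{k-1})\le E\kappa_k+\frac{2Ln}N+(d+1)\log(CT)+C_K .
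$$

Summing over $k$ and using (3.5), we obtain $H(Z|X_0)\le E\Delta_{\bar\rho}(\mathbf M)+2Ln+o(\ell)$. The claim follows from (3.4) and Lemma 3.3. ∎

**Lemma 3.6.** *There is an integer $m=m(K)$ with the following property. If $\sigma\to0$ along the sequence and $n$ is a multiple of $m$, then $I_T\ge\bar\Delta-O(\ell)$.*

*Proof.* Take $r=qK$, and let $C_*$ be the corresponding constant in Lemma 3.2. Choose $m\ge\tau+2$ so that

$$
(\log C_*+\log m)/m\le1/K. \tag{3.6}
$$

Put $p=T/m$, $Z_j=\lfloor X_{jm}/\sigma\rfloor$ and $Z=(Z_1,\dots,Z_p)$.

*Step 1: the observations nearly determine $Z$.* Let $\hat x$ be the lift of $\hat X_{jm}$ nearest to $\sigma Z_{j-1}$. Choose $w\in\mathbb Z^d$ so that $\hat x+w$ is the lift nearest to $X_{jm}$. Then

$$E|w|\le Cm,\qquad E\big|Z_j-\lfloor(\hat x+w)/\sigma\rfloor\big|\le C.$$

By (2.4), $H(Z_j|Z_{j-1},\mathcal Y_T)\le C\log m$. Therefore, by (3.6),

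$$
I_T\ge I(Z;Y_{[0,T]}|X_0)\ge H(Z|X_0)-Cp\log m= H(Z|X_0)-O(\ell). \tag{3.7}
$$

*Step 2: reduction to $q$ noise variables.* Let $\mathcal G$ be generated by $X_0$ and the increments of $V$ on the intervals $[(k-1)n,kn-1]$, $1\le k\le N$. This time define $u\in\mathbb R^q$ by

$$X_{kn}=\varphi_1X_{kn-1}+\epsilon u_k,$$

and put $U=\lfloor u\rfloor$. The point $X_{kn-1}$ is determined by $\mathcal G$ and $u_1,\dots,u_{k-1}$. The increments of $V$ on $[kn-1,kn]$ are independent of these variables. By Lemma 2.1(3), the conditional density of $u$ given $\mathcal G$ is therefore at most $C^N$, and $H(U)\le C_K$.

Given $\mathcal G$, we have $X_{jm}/\sigma=g_j(u)$, where $g_j$ is as in Lemma 3.2 with $g_0=X_0/\sigma$ and

$$
\begin{aligned}
f_j(y)&=\sigma^{-1}\Phi_{(j-1)m,\,jm}(\sigma y), & P_ju&=0 &&\text{if $n$ does not divide $jm$},\\
f_j(y)&=\sigma^{-1}\varphi_1\big(\Phi_{(j-1)m,\,jm-1}(\sigma y)\big), & P_ju&=\rho u_k &&\text{if }jm=kn .
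\end{aligned}
$$

Derivatives of $f_j$ of order at least two carry a factor $\sigma$. So Lemma 2.1(1) gives $ER_j\le1+e^{Lm}+\sigma C_{r,m}\le3e^{Lm}$ for small $\sigma$. By Jensen's inequality and (3.6), the $\mathcal G$-measurable number $\mathcal N=\prod_{j\le p}(C_*R_j^{q/r})$ satisfies

$$
E\log\mathcal N\le p\log C_*+\frac pK(Lm+\log3)=O(\ell). \tag{3.8}
$$

*Step 3: each cell has small volume.* Put

$$\mathcal J(u)=\det\Big(I+\sum_{k\le N}Dg_{kn/m}^\top Dg_{kn/m}\Big)^{1/2}.$$

Let $\mathcal C\subset\mathbb R^q$ be the set on which $(U,Z)$ takes a given value. By Lemma 3.2, it is covered by at most $\mathcal N$ maps $\theta$, each with $(\mathcal J\circ\theta)\,|\det D\theta|\le(N+1)^{q/2}$. The change of variables inequality gives $\int_{\mathcal C}\mathcal J\,du\le C_K\mathcal N$.

Let $\varpi(u)$ be the conditional probability, given $\mathcal G$, of the cell containing $u$. The density bound yields

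$$
E[\mathcal J(u)\varpi(u)\,|\,\mathcal G]\le C^N\sum_{\mathcal C}P(u\in\mathcal C|\mathcal G)\int_{\mathcal C}\mathcal J\,du\le C_K\mathcal N .
$$

By Jensen's inequality,

$$
H(U,Z|\mathcal G)=-E\log\varpi(u)\ge E\log\mathcal J(u)-E\log\mathcal N-C_K. \tag{3.9}
$$

At the realized $u$, we have $\log\mathcal J(u)=\Delta_\rho(\mathbf M')$ with

$$M'_k=D\varphi_1(X_{kn-1})\,D\Phi_{(k-1)n,\,kn-1}(X_{(k-1)n}).$$

Lemma 2.1(2) gives $E\|M'_k-M_k\|\le C\epsilon e^{2Ln}\le\bar\rho$ for large $n$. Hence $E\log\mathcal J(u)=\bar\Delta+O(\ell)$ by Lemma 3.3. Since $H(Z|X_0)\ge H(U,Z|\mathcal G)-H(U)$, the claim follows from (3.7)–(3.9). ∎

*Proof of Theorem 3.1.* It suffices to show that $\mathcal I-\mathcal I^{\rm lin}\to0$ along every sequence with $\sigma\to0$ and $0<\epsilon\le\sigma$. Passing to a subsequence, we may assume that $\ell$ is bounded or tends to infinity.

Suppose that $\ell\le\ell_0$. Propositions 2.3 and 2.4 give $\limsup|\mathcal I-\mathcal I^{\rm lin}|\le C(1+\ell_0)/T$ for each fixed $T\ge\tau$. Let $T\to\infty$.

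Suppose that $\ell\to\infty$. Fix $K$ and take $n=m\lceil\ell/(Km)\rceil$. Proposition 2.3 and Lemmas 3.4–3.6 give

$$
T\mathcal I=\bar\Delta+O(\ell),\qquad T\mathcal I^{\rm lin}=\bar\Delta+O(\ell). \tag{3.10}
$$

Hence $\limsup|\mathcal I-\mathcal I^{\rm lin}|\le C/K$. Let $K\to\infty$. ∎

The second relation in (3.10) does not use Lemma 3.6. It therefore holds whenever $\ell\to\infty$, even if $\sigma$ is fixed.

## 4 Application to vanishing system noise

### 4.1 The limit at fixed observation noise

In this section $\epsilon\to0$ along a sequence such that

$$
\mu_\epsilon\to\mu\ \text{ weakly},\qquad\mathcal I^{\rm lin}(\epsilon,1)\to\lambda. \tag{4.1}
$$

By compactness and Lemma 2.2(2), every sequence has such a subsequence. The law $\mu$ is invariant under $\varphi_t$. Let $\mathrm{KS}(\mu)$ be the Kolmogorov–Sinai entropy of $(\varphi_1,\mu)$. We write $e_\epsilon$ for $e$, and define $e_0$, $\mathcal E(0,\sigma)$ and $\mathcal I(0,\sigma)$ by the model with $\epsilon=0$ and $X_0\sim\mu$.

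For $t\ge T$, the noise-free filter with window length $T$ is given by the Kallianpur–Striebel quotient

$$
\bar\pi_t^T(f)=\frac{\int f(\varphi_Tx)\Lambda(x)\,\mu(dx)}{\int\Lambda(x)\,\mu(dx)},
$$

$$
\Lambda(x)=\exp\Big(\frac1{\sigma^2}\int_0^Th(\varphi_sx)^\top dY_{t-T+s}-\frac1{2\sigma^2}\int_0^T|h(\varphi_sx)|^2ds\Big).
$$

It is evaluated on the actual observations, and its formula does not involve $\epsilon$.

**Theorem 4.1.** *Assume [A1], [A2] and (4.1).*

1. *We have $\lambda\le\mathrm{KS}(\mu)$. For each $\sigma\in(0,1]$, we have $\mathcal I^{\rm lin}(\epsilon,\sigma)\to\lambda$ and*
$$
\mathcal I(0,\sigma)-\{\mathrm{KS}(\mu)-\lambda\}\le\liminf_{\epsilon\to0}\mathcal I(\epsilon,\sigma)\le\limsup_{\epsilon\to0}\mathcal I(\epsilon,\sigma)\le\min\{\lambda,\mathcal I(0,\sigma)\}.
$$
2. *For each $\sigma\in(0,1]$, $\mathcal E(\epsilon,\sigma)\to0$ if and only if $\lambda=0$.*
3. *$\mathcal E(\epsilon,\sigma)\to\mathcal E(0,\sigma)$ for all $\sigma\in(0,1]$ if and only if $\lambda=\mathrm{KS}(\mu)$.*
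4. *If $\lambda=\mathrm{KS}(\mu)$, then for every $\sigma\in(0,1]$ and $f\in C(\mathbb T^d)$,*
$$
\lim_{T\to\infty}\limsup_{\epsilon\to0}\ \sup_{t\ge T}\ E\big|E[f(X_t)|\mathcal Y_t]-\bar\pi_t^T(f)\big|=0 .
$$

We need two facts of a classical kind.

**Lemma 4.2.**

1. *For fixed $\sigma$, $T$ and $f\in C(\mathbb T^d)$, we have $E|E[f(X_T)|\mathcal Y_T]-\bar\pi_T^T(f)|\to0$ and $e_\epsilon(T)\to e_0(T)$.*
2. *$\mathcal I(0,\sigma)$ increases to $\mathrm{KS}(\mu)$ as $\sigma\downarrow0$.*

*Proof.* (1) Couple the signals $X^\epsilon$ and $X^0$ so that their uniform distance on $[0,T]$ tends to zero in $L^2$. Let $P$ and $\hat P$ be the laws of $(X^\epsilon,X^0,Y)$ when $Y$ has drift $h(X^\epsilon)$ and $h(X^0)$, respectively. These laws are equivalent. By Girsanov's theorem and Pinsker's inequality, their total variation distance tends to zero.

Under $\hat P$, $\bar\pi_T^T(f)$ is the conditional expectation of $f(X_T^0)$ given $\mathcal Y_T$. Hence $E[g\{f(X_T^\epsilon)-\bar\pi_T^T(f)\}]\to0$, uniformly over $\mathcal Y_T$-measurable $g$ with $|g|\le1$. This is the first assertion. Taking $f=h$ gives the second.

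(2) Let $\xi$ be a finite partition of diameter at most $\delta$, and let $\xi_k$ be the cell containing $X_k$. By (2.6),

$$I(X;Y_{[0,k]})\le H(\xi_0,\dots,\xi_{k-1})+Ck\delta^2/\sigma^2 .$$

Dividing by $k$ and letting $k\to\infty$ and then $\delta\to0$, we get $\mathcal I(0,\sigma)\le\mathrm{KS}(\mu)$.

Conversely, let $\xi$ have $\mu$-null boundaries. By Lemma 2.2(1), $\xi_k$ can be guessed from $Y$ with an error probability that tends to zero with $\sigma$, uniformly in $k\ge\tau$. By Fano's inequality, $\lim_{\sigma\to0}\mathcal I(0,\sigma)$ is at least the entropy rate of $\{\xi_k\}$. Take the supremum over $\xi$. ∎

*Proof of Theorem 4.1.* (1) Apply the second relation in (3.10) to $(\epsilon,\sigma)$ and to $(\epsilon,1)$, with the same $n$. Lemma 3.3 gives $\limsup|\mathcal I^{\rm lin}(\epsilon,\sigma)-\mathcal I^{\rm lin}(\epsilon,1)|\le C/K$. So $\mathcal I^{\rm lin}(\epsilon,\sigma)\to\lambda$, and Theorem 3.1 yields

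$$
\lim_{\sigma\to0}\limsup_{\epsilon\to0}|\mathcal I(\epsilon,\sigma)-\lambda|=0. \tag{4.2}
$$

By (2.7), it follows that $\limsup\mathcal I(\epsilon,\sigma)\le\lambda$ for every $\sigma$. Since $\mathcal E=\inf_Te_\epsilon(T)$, Lemma 4.2(1) gives $\limsup\mathcal I(\epsilon,\sigma)\le\mathcal I(0,\sigma)$. Letting $\sigma\to0$ in this inequality shows that $\lambda\le\mathrm{KS}(\mu)$.

For the lower bound, let $\sigma'<\sigma$. An observation with noise level $\sigma'$ is equivalent to a pair $(Y,Y^*)$, where $Y$ has level $\sigma$ and $Y^*$ has independent noise of level $(\sigma'^{-2}-\sigma^{-2})^{-1/2}$. Put

$$G_\epsilon(T)=I(X;Y^*_{[0,T]}|Y_{[0,T]}).$$

This is the difference of the informations at levels $\sigma'$ and $\sigma$. So $G_\epsilon(T)\to G_0(T)$, by (2.5) and Lemma 4.2(1).

The function $G_\epsilon$ is subadditive. To see this, split $Y^*$ into its increments on two consecutive intervals and apply the chain rule. In each term, drop from the conditioning the observations on the other interval. This can only increase the term, because all these increments are independent given $X$. Consequently,

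$$
\mathcal I(\epsilon,\sigma')-\mathcal I(\epsilon,\sigma)=\inf_{T>0}\frac{G_\epsilon(T)}T ,
$$

and the same holds for $\epsilon=0$. It follows that

$$
\limsup_{\epsilon\to0}\{\mathcal I(\epsilon,\sigma')-\mathcal I(\epsilon,\sigma)\}\le\mathcal I(0,\sigma')-\mathcal I(0,\sigma)\le\mathrm{KS}(\mu)-\mathcal I(0,\sigma).
$$

Let $\sigma'\to0$ and use (4.2).

(2) If $\lambda=0$, apply (1). If $\mathcal E(\epsilon,\sigma)\to0$, then (2.7) gives $\mathcal I(\epsilon,\sigma')\to0$ for all $\sigma'\le\sigma$. So $\lambda=0$ by (4.2).

(3) Sufficiency follows from (1). Necessity follows from (4.2) and Lemma 4.2(2).

(4) We pass from predictions of the observation to the filter, as in van Handel (2009a). Let $\mathcal Y_t^T$ be generated by the increments of $Y$ on $[t-T,t]$, and let $Y'$ denote the increments on $[t,t+\tau]$. By the chain rule and (2.5),

$$
I(Y_{[0,t]};Y'|\mathcal Y_t^T)=I(X;Y'|\mathcal Y_t^T)-I(X;Y'|\mathcal Y_t)\le\frac\tau{2\sigma^2}\{e_\epsilon(T)-\mathcal E(\epsilon,\sigma)\}.
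$$

The right side does not depend on $t$. By (3) and Lemma 4.2(1), it tends to zero as $\epsilon\to0$ and then $T\to\infty$.

For $v\in L^2([0,\tau];\mathbb R^{d_2})$, put

$$
F_v=\exp\Big(i\int_0^\tau v(s)^\top dY_{t+s}+\frac{\sigma^2}2\int_0^\tau|v(s)|^2ds\Big),\qquad f_v(x)=\exp\Big(i\int_0^\tau v(s)^\top h(\varphi_sx)\,ds\Big).
$$

Then $F_v$ is a bounded function of $Y'$, and $|E[F_v|\mathcal F_t]-f_v(X_t)|\le C_v\epsilon$. Pinsker's inequality therefore shows that

$$
\sup_{t\ge T}E\big|E[f(X_t)|\mathcal Y_t]-E[f(X_t)|\mathcal Y_t^T]\big|
$$

tends to zero in the same iterated limit when $f=f_v$.

The span of the $f_v$ is an algebra that contains the constants and is closed under conjugation. By [A2], it separates points. The Stone–Weierstrass theorem thus extends the convergence to all continuous $f$. Finally, stationarity and Lemma 4.2(1) allow us to replace $E[f(X_t)|\mathcal Y_t^T]$ by $\bar\pi_t^T(f)$. ∎

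### 4.2 Conservative flows and chaotic attractors

If $\mathrm{KS}(\mu)=0$, Theorem 4.1 gives $\lambda=0$ and $\mathcal E(\epsilon,\sigma)\to0$. This is always the case for $d\le2$ (Young 1977). We now treat two classes in which the entropy can be positive.

A compact invariant set is *sectional-hyperbolic* if it carries an invariant dominated splitting $E^s\oplus E^{cu}$ with $\dim E^{cu}\ge2$, such that $E^s$ is uniformly contracted and areas of 2-planes in $E^{cu}$ are uniformly expanded. Nonperiodic hyperbolic attractors have this property. So does the Lorenz attractor (Tucker 2002; Morales et al. 2004).

**Theorem 4.3.** *Assume [A1], [A2], (4.1), and one of the following:*

*(a) $\operatorname{div}A=0$;*

*(b) the flow has a sectional-hyperbolic attracting set whose basin is dense in $\mathbb T^d$.*

*Then $\lambda=\mathrm{KS}(\mu)$. In particular, the convergences in Theorem 4.1(3) and (4) hold, and*

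$$\lim_{\sigma\to0}\lim_{\epsilon\to0}\frac{\mathcal E(\epsilon,\sigma)}{2\sigma^2}=\mathrm{KS}(\mu).$$

*Proof.* By Theorem 4.1 and Lemma 4.2(2), it suffices to show that $\lambda\ge\mathrm{KS}(\mu)$. We use the notation of Section 3.3 with $\sigma=1$ and $\rho=\epsilon$. The matrix $M_N\cdots M_2$ is a block of $\mathcal D^{-1}$. So for any matrices and any $0\le j\le d$,

$$
\Delta_\epsilon(\mathbf M)\ge\log\|\wedge^j(M_N\cdots M_2)\|-d\ell. \tag{4.3}
$$

(a) Let $p_\epsilon$ be the density of $\mu_\epsilon$. Multiply the stationary Fokker–Planck equation by $p_\epsilon$ and integrate. The drift term vanishes and the factor $\epsilon^2$ cancels, leaving $\|\nabla p_\epsilon\|_{L^2}\le C\|p_\epsilon\|_{L^2}$. Since $\|p_\epsilon\|_{L^1}=1$, Nash's inequality bounds $p_\epsilon$ in $H^1$. Thus $\mu_\epsilon\to\mu$ in total variation.

Let $\chi_1\ge\dots\ge\chi_d$ be the Lyapunov exponents, which exist Lebesgue almost everywhere. Each of

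$$
\tfrac1n\log s_i(D\varphi_n(x)),\qquad\tfrac1n\log s_i(D\varphi_n(\varphi_nx)),\qquad\tfrac1{2n}\log s_i(D\varphi_{2n}(x))
$$

converges to $\chi_i(x)$ in $\mu$-probability. By the total variation convergence, we may substitute $x=X_{(k-1)n}$.

For this $x$, Lemma 2.1 gives $E\|M_{k+1}-D\varphi_n(\varphi_nx)\|\le C\epsilon e^{3Ln}\le e^{-10Ln}$ for large $n$. All the singular values above lie in $[e^{-2Ln},e^{2Ln}]$. So the three limits also hold for $M_k$, $M_{k+1}$ and $M_{k+1}M_k$. Induction on $k$ now gives

$$
\tfrac1n\log s_i(M_k)=\chi_i(X_0)+o_P(1),\qquad\tfrac1{2n}\log s_i(M_{k+1}M_k)=\chi_i(X_0)+o_P(1). \tag{4.4}
$$

We use an elementary case of the avalanche principle of Goldstein and Schlag (2001). Let $j$ be the number of positive exponents at $X_0$. On $\{j\ge1\}$, put $F_k=\wedge^jM_k/\|\wedge^jM_k\|$. By (4.4), each $F_k$ is within $\beta=e^{-n\{\chi_j(X_0)-o_P(1)\}}$ of a matrix $v_kw_k^\top$ with unit vectors $v_k,w_k$. Moreover, $\|F_{k+1}F_k\|\ge\alpha=e^{-o_P(n)}$. Hence $|w_{k+1}^\top v_k|\ge\alpha-2\beta$. Outside an event of vanishing probability,

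$$\|F_N\cdots F_2\|\ge(\alpha-2\beta)^N-N\beta=e^{-o_P(n)}.$$

Together with (4.3), this yields

$$\Delta_\epsilon(\mathbf M)\ge(N-1)n\sum_i\chi_i^+(X_0)-d\ell-o_P(n),$$

which is trivially true when $j=0$. Since $\Delta_\epsilon\ge0$ and the exponents are bounded, we can take expectations. By (3.10), $\lambda\ge\int\sum_i\chi_i^+d\mu-C/K$. Let $K\to\infty$ and use the inequality $\mathrm{KS}(\mu)\le\int\sum_i\chi_i^+d\mu$ of Ruelle (1978).

(b) Let $\mathcal U$ be a neighbourhood of the attracting set, and choose a trapping neighbourhood with closure in $\mathcal U$. We use the large deviation bounds of Freidlin and Wentzell (2012, Chapters 3 and 5). Once the signal has entered the trapping neighbourhood, it leaves $\mathcal U$ within time $t\ge1$ with probability at most $Cte^{-c_{\mathcal U}/\epsilon^2}$.

The basin is open and dense. So for every $\beta>0$, the signal enters the trapping neighbourhood from any point, within a time $C_\beta$, with probability at least $e^{-\beta/\epsilon^2}$ for small $\epsilon$. Taking $t=e^{2\beta/\epsilon^2}$ with $\beta<c_{\mathcal U}/2$ shows that $\mu_\epsilon(\mathcal U^c)$ is exponentially small in $\epsilon^{-2}$. In particular, $\mu$ is carried by the attracting set.

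Put $j=\dim E^{cu}$ and $J=\int\log|\det D\varphi_1|_{E^{cu}}|\,d\mu$. Consider an ergodic component of $\mu$ that is not an equilibrium. One of its exponents on $E^{cu}$ is zero, so area expansion makes the others positive, while those on $E^s$ are negative. An equilibrium has zero entropy and a positive integrand. Ruelle's inequality therefore gives $\mathrm{KS}(\mu)\le J$.

Fix an integer $m$ such that domination over time $m$ holds with factor $1/2$, and let $n$ be a multiple of $m$. Let $\phi$ be a continuous extension of $\log|\det D\varphi_m|_{E^{cu}}|$ to the torus.

Given $\zeta>0$, we can choose $\mathcal U$, a thin cone field on $\mathcal U$ around an extension of $E^{cu}$, and $\zeta'>0$ with the following property. Suppose that $X_{im},X_{(i+1)m}\in\mathcal U$, and that $X$ stays within $\zeta'$ of the orbit of $X_{im}$ between these times. Then $\Psi((i+1)m,im)$ preserves the cone field, and it multiplies the volume on each $j$-plane in the cone by at least $e^{\phi(X_{im})-\zeta}$.

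These conditions hold for all $i<T/m$ with probability tending to one, since $T$ is of order $\log(1/\epsilon)$. Apply (4.3) and Lemma 3.3 to $M'_k=\Psi(kn,(k-1)n)$. We obtain $\bar\Delta\ge T(J-\zeta)-O(\ell)$. By (3.10), $\lambda\ge J\ge\mathrm{KS}(\mu)$. ∎

## 5 Discussion

Under [A1] and [A2], and for $\epsilon\le\sigma$, Theorem 3.1 reduces the best attainable long-time error, up to $o(\sigma^2)$, to the signal equation and the $d(d+1)/2$ ordinary differential equations (2.2). No observations or particles are needed to evaluate it. Since (2.2) uses the true path, it provides a benchmark and is not itself an implementable filter.

Theorem 4.1 also marks a limit of small-system-noise expansions. On a bounded interval with known initial state, the mean square error is $O(\epsilon^2)$. If $\lambda>0$, the long-time error at fixed $\sigma$ stays bounded away from zero. For the systems of Theorem 4.3, a zeroth-order approximation that is valid uniformly in time is given by the window filter $\bar\pi_t^T$.

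The results have some restrictions. The remainder $o(\sigma^2)$ is additive and comes with no rate, so it gives no relative accuracy when $\mathcal E^{\rm lin}=o(\sigma^2)$. We treat the error of $h(X_t)$ and not the full error covariance of the state. A dissipative system on $\mathbb R^d$, such as Lorenz–63, is covered only after it has been continued to a torus outside a trapping region so that the hypotheses hold. Finally, we do not know whether $\lambda<\mathrm{KS}(\mu)$ can occur, or whether a finite-dimensional filter attains the error in Theorem 3.1 uniformly in $\epsilon$.

## References

Bobrovsky, B. Z. and Zakai, M. (1976). A lower bound on the estimation error for certain diffusion processes. *IEEE Trans. Inform. Theory* 22.

Bocquet, M., Gurumoorthy, K. S., Apte, A., Carrassi, A., Grudzien, C. and Jones, C. K. R. T. (2017). Degenerate Kalman filter error covariances and their convergence onto the unstable subspace. *SIAM/ASA J. Uncertain. Quantif.* 5.

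Bröcker, J. and Del Magno, G. (2017). Asymptotic stability of the optimal filter for random chaotic maps. *Nonlinearity* 30.

Burguet, D. (2008). A proof of Yomdin–Gromov's algebraic lemma. *Israel J. Math.* 168.

Burguet, D. (2020). Entropy of physical measures for $C^\infty$ dynamical systems. *Comm. Math. Phys.* 375.

Cowieson, W. and Young, L.-S. (2005). SRB measures as zero-noise limits. *Ergodic Theory Dynam. Systems* 25.

Delarue, F. and Menozzi, S. (2010). Density estimates for a random noise propagating through a chain of differential equations. *J. Funct. Anal.* 259.

Duncan, T. E. (1970). On the calculation of mutual information. *SIAM J. Appl. Math.* 19.

Freidlin, M. I. and Wentzell, A. D. (2012). *Random Perturbations of Dynamical Systems*, 3rd ed. Springer.

Goldstein, M. and Schlag, W. (2001). Hölder continuity of the integrated density of states for quasi-periodic Schrödinger equations and averages of shifts of subharmonic functions. *Ann. of Math.* 154.

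Gromov, M. (1987). Entropy, homology and semialgebraic geometry. *Astérisque* 145–146.

Hazewinkel, M., Marcus, S. I. and Sussmann, H. J. (1983). Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem. *Systems Control Lett.* 3.

Kalman, R. E. and Bucy, R. S. (1961). New results in linear filtering and prediction theory. *J. Basic Eng.* 83.

Kozlovski, O. S. (1998). An integral formula for topological entropy of $C^\infty$ maps. *Ergodic Theory Dynam. Systems* 18.

Kunita, H. (1990). *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press.

Kurisaki, M. (2025). A new proof for the linear filtering and smoothing equations, and its application to nonlinear filtering. arXiv:2501.16333.

Kurisaki, M. (2026a). Asymptotic expansion of the Kallianpur–Striebel formula under perturbations of linear models. arXiv:2608.05842.

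Kurisaki, M. (2026b). Finite-dimensional recursions for small-noise expansions in nonlinear filtering. arXiv:2609.18229.

Kurisaki, M. (2026c). Finite cumulant towers for small-system-noise expansions in nonlinear filtering. arXiv:2610.21986.

Kurisaki, M. and Takeda, K. (2026). A second-order asymptotic expansion for nonlinear filtering in the Lorenz–63 system. arXiv:2610.12512.

Ledrappier, F. and Young, L.-S. (1991). Stability of Lyapunov exponents. *Ergodic Theory Dynam. Systems* 11.

Mitter, S. K. and Newton, N. J. (2005). Information and entropy flow in the Kalman–Bucy filter. *J. Stat. Phys.* 118.

Morales, C. A., Pacifico, M. J. and Pujals, E. R. (2004). Robust transitive singular sets for 3-flows are partially hyperbolic attractors or repellers. *Ann. of Math.* 160.

Picard, J. (1986). Nonlinear filtering of one-dimensional diffusions in the case of a high signal-to-noise ratio. *SIAM J. Appl. Math.* 46.

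Picard, J. (1991). Efficiency of the extended Kalman filter for nonlinear systems with small noise. *SIAM J. Appl. Math.* 51.

Ruelle, D. (1978). An inequality for the entropy of differentiable maps. *Bol. Soc. Brasil. Mat.* 9.

Sanz-Alonso, D. and Stuart, A. M. (2015). Long-time asymptotics of the filtering distribution for partially observed chaotic dynamical systems. *SIAM/ASA J. Uncertain. Quantif.* 3.

Tucker, W. (2002). A rigorous ODE solver and Smale's 14th problem. *Found. Comput. Math.* 2.

van Handel, R. (2009a). Observability and nonlinear filtering. *Probab. Theory Related Fields* 145.

van Handel, R. (2009b). When do nonlinear filters achieve maximal accuracy? *SIAM J. Control Optim.* 48.

Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264.

Yomdin, Y. (1987). Volume growth and entropy. *Israel J. Math.* 57.

Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Math. 1834, Springer.

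Young, L.-S. (1977). Entropy of continuous flows on compact 2-manifolds. *Topology* 16.
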